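\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf Agnostic Policy Search in Weakly Controlled Systems: Polynomial Sample Complexity and the Role of Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic policy search in reinforcement learning. Given a policy class $\Pi$ and a simulator that can be reset to previously visited states, the task is to do nearly as well as the best policy in $\Pi$. The trajectory tree of Kearns, Mansour and Ng \cite{KMN} needs a number of simulator calls that is logarithmic in $|\Pi|$ but exponential in the horizon $H$. We replace the exponential factor by a polynomial in $H$ and in a coefficient $C$ that measures the cumulative effect of the actions on the state transitions. The state space and the policy class are arbitrary, no transition density is known, and no class of models, value functions or weights is given. In particular, drift-controlled diffusions on a fixed time interval are agnostically learnable at a cost polynomial in the inverse time step and the inverse accuracy, in any dimension and with all coefficients unknown. The algorithm fits importance weights separately at each visited state, using rollouts of a short list of policies. Two lower bounds complement the result. If an action changes the transition law by $\beta^2$ in $\chi^2$-divergence, then the worst-case complexity is polynomial exactly when $\beta^2=O(H^{-1}\ln H)$. Without resets, it is superpolynomial already for $\beta^2=1/(H-1)$.
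\end{abstract}

\noindent{\bf Keywords.} Reinforcement learning, agnostic policy search, local simulator, importance sampling, controlled diffusions, sample complexity.

\section{Introduction}\label{sect-intro}

Many reinforcement learning (RL) algorithms search directly over a prescribed class $\Pi$ of policies. The natural guarantee for such a search is the {\it agnostic} one of statistical learning: the output should be within $\e$ of the best member of $\Pi$, whether or not that member is close to optimal. In supervised learning this takes $O(\e^{-2}\ln|\Pi|)$ examples, because each example scores all the hypotheses at once. In control, a trajectory generated by one policy may say very little about another.

Kearns, Mansour and Ng \cite{KMN} show that a simulator makes the data reusable. Their trajectory tree tries every action at every state it meets, and a few trees evaluate all of $\Pi$. With $A$ actions and horizon $H$, however, a tree has about $A^H$ nodes. Importance sampling over actions pays the same factor \cite{Kakade}, while the fixed-seed method of Ng and Jordan \cite{NJ} reruns the simulator for each policy it examines. The exponential factor is especially troubling for a continuous-time system controlled at high frequency. Halving the time step squares the bound, although the control problem has hardly changed.

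Recent work shows that this factor is hard to remove. Sekhari et al.\ \cite{SDMMS} find that the complexity of agnostic learning in low-rank Markov decision processes (MDPs) is exponential in the rank. Jia et al.\ \cite{JLRSS} characterize the worst case over all MDPs, with a simulator, by the spanning capacity of $\Pi$; see \cite{Online} for the online problem. This capacity is exponential in $H$ already for open-loop policies. Krishnamurthy, Li and Sekhari \cite{KLS} prove that neither a simulator together with bounded coverability, nor resets to an exploratory distribution, suffice; see also Li \cite{Li}. Their positive result needs both kinds of resets and a Block MDP with few latent states. Other polynomial guarantees, such as those for the methods of \cite{KL,BKNS,MFR}, rest on completeness or realizability assumptions, or on a reset distribution matching the comparator. These works leave a basic question open:
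\begin{quote}
{\it For which dynamics on general state spaces does a simulator make every policy class agnostically learnable? In particular, is this so for controlled diffusions?}
\end{quote}

This paper gives an answer in terms of how strongly the actions move the state. Let $\chi^2_h(s,a)$ be the $\chi^2$-divergence of the next-state law under action $a$ from that under a random action. Call a policy $C$-covered if the product of the factors $1+\chi_h^2$ at its actions is at most $C$ along the paths of the random policy. With uniformly random actions every policy is $A^H$-covered. For a drift-controlled diffusion, $C$ stays bounded as the time step tends to zero. We prove three results.
\begin{itemize}
\item In any MDP, $(AHC/\e)^{O(1)}\ln(|\Pi|/\delta)$ simulator calls suffice to evaluate all the $C$-covered policies of $\Pi$ and to compete with the best of them (Theorem \ref{thm-main}). For diffusions the bound is free of the dimension and requires no knowledge of the drift or the volatility (Corollary \ref{cor-diffusion}).
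\item If $\chi_h^2\le\beta^2$, the resulting factor $e^{O(\beta^2H)}$ is necessary, up to the constant in the exponent (Theorem \ref{thm-lower1}).
\item Without resets, $H^{\Omega(\ln(1/\e)/\ln\ln(1/\e))}$ episodes are needed even when $C\le e$ and $\ln|\Pi|\le H$ (Theorem \ref{thm-lower2}).
\end{itemize}

If the transition densities were known, the first result would follow from importance sampling over {\it state} paths, an instance of conditional importance sampling \cite{Rowland}. But on a general state space these densities cannot be learned, not even at a single state. We show that it is enough to fit them against the value functions of a short list of policies, and that such a list can be found without running the other policies.

Several of our tools have appeared elsewhere. The local fit is the least-squares density ratio estimator of Kanamori, Hido and Sugiyama \cite{KHS}. Fitting a model only through its action on value functions is the principle of \cite{FBN,AJSWY}, and the algorithm of \cite{KLS} also refines a surrogate model by rollouts of selected policies. Our bound on the length of the list is an energy increment argument of the kind in \cite{TTV}. Ma, Wang, Zhang and Zhou \cite{MWZZ} compare controlled and reference one-step transitions at the states of a control-independent reference process, and bound the error by a fixed-point residual. We use both devices. Their paper treats the optimal value of an entropy-regularized diffusion with known volatility and does not count samples. Mou \cite{Mou} gives statistical guarantees for elliptic diffusions in terms of the approximation errors of given classes of value and advantage functions. To the best of our knowledge, no polynomial agnostic guarantee was available for diffusions of arbitrary dimension.

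In \S\ref{sect-problem} we set up the problem and explain the approach. In \S\ref{sect-ratio} we construct the fitted ratios and prove the key error estimates. The algorithm and its sample complexity are in \S\ref{sect-algo}, and the lower bounds in \S\ref{sect-lower}. We close in \S\ref{sect-conclusion} with open questions. Two sampling estimates are proved in the Appendix.

\section{Problem Formulation}\label{sect-problem}

\noindent{\bf Notations.} We use the following conventions.
\begin{itemize}
\item For vectors, $x\cdot y$ is the inner product and $|x|$ the Euclidean norm. For matrices, $I$ is the identity and $\|\cdot\|_F$ the Frobenius norm.
\item For probability measures $P\ll Q$, $\chi^2(P\|Q):=\int(dP/dQ)^2dQ-1$.
\item Empty products equal $1$, and $O(\cdot)$ hides only absolute constants.
\end{itemize}

\subsection{Agnostic policy search with a local simulator}

Consider an MDP with horizon $H$, a standard Borel state space and a finite action set $\cA$. The state $s_1$ is drawn from an initial law. At step $h$, action $a$ in state $s$ produces a next state with law $P_h(\cdot|s,a)$ and a random reward in $[0,\bar r_h]$ with mean $r_h(s,a)$. Here the $\bar r_h$ are given constants with $\sum_h\bar r_h\le1$. The state $s_{H+1}$ is a fixed terminal state.

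We are given a finite class $\Pi$ of policies $\pi=(\pi_h)_{h\le H}$, where $\pi_h$ is a measurable map from states to actions. Let $V_h^\pi(s)\in[0,1]$ be the expected total reward of $\pi$ from state $s$ at step $h$, with $V^\pi_{H+1}=0$, and let $J(\pi):=\E V_1^\pi(s_1)$.

The MDP is unknown and is accessed through a {\it local simulator}. One call either draws an initial state, or takes an action and a previously observed pair $(h,s)$ and returns a fresh reward and next state. The sample complexity is the number of calls. As in \cite{KMN,JLRSS,KLS}, computation is not charged.

Fix a known randomized {\it reference policy} $\pi^0$ and an integer $A$ such that $\pi_h^0(a|s)\ge1/A$ for all $h,s,a$. The main example is the uniform policy with $A=|\cA|$. Put
\begin{equation}\label{ratio}
P_h^0(\cdot|s):=\sum_a\pi^0_h(a|s)P_h(\cdot|s,a),\qquad
w_h(s,a,\cdot):=\frac{dP_h(\cdot|s,a)}{dP^0_h(\cdot|s)}\in[0,A],
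\end{equation}
and $\chi_h^2(s,a):=\chi^2\big(P_h(\cdot|s,a)\|P_h^0(\cdot|s)\big)\le A-1$. We write $\P^0,\E^0$ for the law of the state path under $\pi^0$ and its expectation. We write $\E^0_h$ for the conditional expectation given $s_{1:h}=(s_1,\dots,s_h)$, which the kernels define for every history.

\begin{defn}\label{def-cover}
Let $C\ge1$. A policy $\pi$ is {\it $C$-covered} if
\begin{equation}\label{cover}
\prod_{h=1}^H\Big(1+\chi_h^2\big(s_h,\pi_h(s_h)\big)\Big)\le C,\qquad\P^0\text{-a.s.}
\end{equation}
The set of $C$-covered policies in $\Pi$ is denoted by $\Pi_C$.
\end{defn}

\begin{rem}\label{rem-setting}
(i) The number $C$ is an input of the algorithm. The set $\Pi_C$ is unknown, and nothing is assumed about the policies outside it.

\smallskip
(ii) If $\chi^2_h\le\beta^2$ everywhere, then $\Pi_C=\Pi$ for $C=e^{\beta^2H}$. We speak of a weakly controlled system when $\beta^2$ is of order $1/H$. In this regime two policies can still differ in value by a constant, even with only a terminal reward.

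\smallskip
(iii) Policies that depend on past states, or on a partial observation of them, are included. One regards $s_{1:h}$ as the state, which leaves $\chi_h^2$ unchanged. \qed
\end{rem}

\subsection{Plan of attack}

When a policy $\pi$ is fixed we abbreviate, along a state path,
\[
a_h:=\pi_h(s_h),\qquad r_h:=r_h(s_h,a_h),\qquad w_h:=w_h(s_h,a_h,s_{h+1}).
\]
Then $J(\pi)=\E^0\big[\sum_hr_h\prod_{l<h}w_l\big]$. The process $\prod_{l<h}w_l^2/(1+\chi_l^2(s_l,a_l))$ is a $\P^0$-martingale with mean one, so
\begin{equation}\label{truemoment}
\E^0\Big[\prod_{l<h}w_l^2\Big]\le C\qquad\text{for }\pi\in\Pi_C.
\end{equation}
Thus reference paths would evaluate all of $\Pi_C$ if we knew $w$.

What the simulator does provide is the integral of $w_h(s,a,\cdot)$ against any function we can evaluate. We therefore replace $w$ by its ridge regression on a few such functions, computed afresh at each state where it is needed. This gives estimated value functions for all policies simultaneously. Their Bellman residuals can also be estimated simultaneously, so we can find the policy with the largest residual.

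The obvious next move is to add the estimated value function of that policy to the regression. This would be too expensive. Evaluating that function calls the earlier regressions at later states, so each round would add one level of nested simulation. We add instead the {\it true} value function of the policy, which is sampled by a plain rollout. Proposition \ref{prop-key} shows that this also makes progress, and the depth of nesting then stays bounded.

\section{Fitted Likelihood Ratios}\label{sect-ratio}

Throughout this section we fix a list $\cD=(\pi^1,\dots,\pi^d)$ of policies from $\Pi$, possibly empty and possibly with repetitions.

\subsection{The local regression}

Fix $(h,s)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_h^0(\cdot|s))$. For $i,j\le d$ and $a\in\cA$ define
\begin{equation}\label{features}
\phi_j:=V_{h+1}^{\pi^j}-\langle V_{h+1}^{\pi^j},1\rangle,\qquad
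G_{ij}:=\langle\phi_i,\phi_j\rangle,\qquad
c_j(a):=\langle w_h(s,a,\cdot)-1,\phi_j\rangle .
\end{equation}
Note that $|\phi_j|\le1$, and that $c_j(a)$ is the difference of the means of $V^{\pi^j}_{h+1}$ under $P_h(\cdot|s,a)$ and $P_h^0(\cdot|s)$. Set
\begin{equation}\label{ridge}
\theta(a):=(I+G)^{-1}c(a),\qquad
\bar w_h(s,a,\cdot):=1+\theta(a)\cdot\phi,\qquad
\eta_h(s,a):=c(a)\cdot\theta(a).
\end{equation}
For the empty list, $\bar w=1$ and $\eta=0$. We call $\bar w$ the fitted ratio and $\eta$ its energy. The error of the fit against a policy $\pi$ is
\[
e_h^\pi(s,a):=\big\langle w_h(s,a,\cdot)-\bar w_h(s,a,\cdot),\,V^\pi_{h+1}\big\rangle .
\]

\begin{lem}\label{lem-ridge}
(i) We have $|\theta(a)|^2\le\eta_h(s,a)\le\chi_h^2(s,a)$ and $\|\bar w_h(s,a,\cdot)\|^2\le1+\eta_h(s,a)$.

(ii) Let $\eta'$ be the energy of a list obtained by appending to $\cD$ some policies, among them $\pi$. Then $\eta_h'(s,a)\ge\eta_h(s,a)+\frac12e_h^\pi(s,a)^2$.
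\end{lem}

\begin{proof}
Omit $(h,s,a)$ and put $u:=w-1$. The function
\[
F(x):=\|u-x\cdot\phi\|^2+|x|^2=\chi^2-2c\cdot x+x\cdot(I+G)x
\]
is minimized at $\theta$, with $F(\theta)=\chi^2-\eta\ge0$. Also $\eta=|\theta|^2+\|\theta\cdot\phi\|^2$. Since the $\phi_j$ are centered, $\|\bar w\|^2=1+\|\theta\cdot\phi\|^2$. This proves (i).

For (ii), let $\varphi$ be the centered feature of $\pi$. As $w-\bar w$ has mean zero, $e:=e^\pi=\langle u-\theta\cdot\phi,\varphi\rangle$. In the enlarged regression, keep the coefficients $\theta$, give $\varphi$ the coefficient $e/2$, and give the other new features the coefficient $0$. Since $\|\varphi\|\le1$,
\[
\chi^2-\eta'\le F(\theta)-e^2+\tfrac14e^2(\|\varphi\|^2+1)\le\chi^2-\eta-\tfrac12e^2.\qedhere
\]
\end{proof}

The quantities in \eqref{ridge} can be computed on demand. The proof of the next result is in the Appendix.

\begin{prop}\label{prop-local}
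Let $\zeta\in(0,1]$, and let $s$ and $s'$ be observed states at steps $h$ and $h+1$. There is a randomized routine that uses $O(A^2(1+d)^4H\zeta^{-2})$ calls and returns, for every action $a$, numbers $W(a)$ and $\hat\eta(a)\ge0$ with
\[
\E|W(a)-\bar w_h(s,a,s')|^2\le\zeta^2,\qquad\E|\hat\eta(a)-\eta_h(s,a)|^2\le\zeta^2 .
\]
\end{prop}

\subsection{Error estimates}

Fix $\pi\in\Pi$ and put $K:=4C$. Since $\pi$ need not be covered, we stop its weights when they have accumulated too much energy. Along a state path let $\eta_h:=\eta_h(s_h,a_h)$, $\bar w_h:=\bar w_h(s_h,a_h,s_{h+1})$, and
\[
\Lambda_h:=\prod_{l\le h}(1+\eta_l),\qquad
\omega_h:=\one_{\{\Lambda_h\le K\}}\bar w_h,\qquad
K_h:=\max\{1,K/\Lambda_{h-1}\}\le K .
\]
Both $\Lambda_h$ and $K_{h+1}$ are functions of $s_{1:h}$, and
\begin{equation}\label{budget}
\one_{\{\Lambda_h\le K\}}(1+\eta_h)K_{h+1}\le K_h .
\end{equation}
By Lemma \ref{lem-ridge}-(i), \eqref{budget} and backward induction on $h$, we have for every history
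\begin{equation}\label{moment}
\E_h^0\Big[\prod_{l=h}^{k-1}\omega_l^2\Big]\le K_h,\qquad h\le k\le H+1.
\end{equation}

Define the surrogate value $U_h$ and its Bellman residual $g_h$ under the true dynamics by $U_{H+1}:=0$ and
\begin{equation}\label{surrogate}
U_h:=r_h+\E_h^0[\omega_hU_{h+1}],\qquad g_h:=r_h+\E_h^0[w_hU_{h+1}]-U_h .
\end{equation}
These are bounded functions of $s_{1:h}$. We attach four numbers to $\pi$:
\begin{equation}\label{four}
\begin{aligned}
\bar J(\pi)&:=\E^0U_1,&\qquad \rho(\pi)&:=\frac1H\sum_{h=1}^H\E^0g_h^2,\\
q(\pi)&:=\P^0(\Lambda_H>K),&\qquad \Gamma(\pi)&:=\frac1H\sum_{h=1}^H\E^0e_h^\pi(s_h,a_h)^2 .
\end{aligned}
\end{equation}
By Lemma \ref{lem-ridge}-(i), a policy in $\Pi_C$ has $\Lambda_H\le C$ almost surely, so that $q(\pi)=0$.

The following estimates are the core of the argument. The first says that a small residual certifies the surrogate value. The second says that, when $q(\pi)$ is small, a large residual or a wrong surrogate value forces the fit to be poor against the true value function $V^\pi$.

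\begin{prop}\label{prop-key}
(i) For $\pi\in\Pi_C$, we have $|J(\pi)-\bar J(\pi)|\le H\sqrt{C\rho(\pi)}$.

(ii) For every $\pi\in\Pi$,
\[
\max\big\{|J(\pi)-\bar J(\pi)|^2,\ \rho(\pi)\big\}\le4AKH^2\big(\Gamma(\pi)+q(\pi)\big).
\]
\end{prop}

\begin{proof}
Write $V_h:=V_h^\pi(s_h)$ and $D_h:=V_h-U_h$, so that $J(\pi)-\bar J(\pi)=\E^0D_1$. The Bellman equation $V_h=r_h+\E_h^0[w_hV_{h+1}]$ and \eqref{surrogate} give two recursions for the same error:
\begin{align}
D_h&=g_h+\E_h^0[w_hD_{h+1}],\label{rec1}\\
D_h&=\tilde e_h+\E_h^0[\omega_hD_{h+1}],\qquad\text{where }\tilde e_h:=\E_h^0[(w_h-\omega_h)V_{h+1}].\label{rec2}
\end{align}

(i) Iterating \eqref{rec1} gives $\E^0D_1=\sum_h\E^0[g_h\prod_{l<h}w_l]$. By \eqref{truemoment} and the Cauchy--Schwarz inequality, its absolute value is at most $\sqrt C\sum_h(\E^0g_h^2)^{1/2}\le H\sqrt{C\rho(\pi)}$.

(ii) On $\{\Lambda_h\le K\}$ we have $\tilde e_h=e^\pi_h(s_h,a_h)$, and otherwise $\tilde e_h\in[0,1]$. Since $\Lambda_h\le\Lambda_H$, it follows that $\sum_h\E^0\tilde e_h^2\le H(\Gamma(\pi)+q(\pi))$. Iterating \eqref{rec2} and using \eqref{moment},
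\[
|D_h|=\Big|\sum_{k\ge h}\E_h^0\Big[\tilde e_k\prod_{l=h}^{k-1}\omega_l\Big]\Big|\le\sqrt K\sum_{k\ge h}\big(\E_h^0\tilde e_k^2\big)^{1/2}.
\]
Therefore
\begin{equation}\label{Dbound}
\E^0D_h^2\le KH^2\big(\Gamma(\pi)+q(\pi)\big)\qquad\text{for all }h.
\end{equation}
The case $h=1$ bounds $|J(\pi)-\bar J(\pi)|^2$. Finally, \eqref{rec1} and $\E_h^0w_h^2\le A$ give $g_h^2\le2D_h^2+2A\,\E_h^0D_{h+1}^2$. Together with \eqref{Dbound}, this bounds $\rho(\pi)$.
\end{proof}

\section{The Algorithm and Its Sample Complexity}\label{sect-algo}

Given $\e,\delta\in(0,\frac12]$ and $C\ge1$, recall that $K=4C$ and set
\begin{equation}\label{param}
\begin{gathered}
\alpha:=\frac{\e^2}{100CH^2},\qquad T:=\Big\lceil\frac{8A^3KH^2}{\alpha}\Big\rceil,\qquad n:=\Big\lceil\frac{192K^2}{\alpha^2}\Big\rceil,\\
p:=\frac1{48An},\qquad\zeta^2:=\frac p{80H^3},\qquad L:=\Big\lceil8\ln\frac{6T|\Pi|}\delta\Big\rceil .
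\end{gathered}
\end{equation}

\subsection{Data shared by all policies}\label{sect-data}

Fix a list $\cD$. A {\it weighted path} from $(h,s)$ is generated as follows. Run $\pi^0$ from $s_h=s$ to the end. At each step $l$ of this path, run the routine of Proposition \ref{prop-local} on $(s_l,s_{l+1})$ to obtain $W_l(a)$ and $\hat\eta_l(a)$, and draw a reward $R_l(a)$ at $(s_l,a)$ for every $a$. All these calls are fresh. From one weighted path, any policy $\pi$ reads off the number
\begin{equation}\label{Yhat}
\hat Y^\pi:=\sum_{k=h}^HR_k(a_k)\prod_{l=h}^{k-1}W_l(a_l)
\end{equation}
with no further call. We use three kinds of independent samples.

\smallskip
{\it Screening.} Draw $L$ blocks of $4/p$ weighted paths from the initial law. A path flags $\pi$ if $\prod_h(1+\hat\eta_h(a_h))>2C$, and a block flags $\pi$ if one of its paths does. Let $\hat\Pi$ be the set of policies flagged by fewer than half of the blocks.

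\smallskip
{\it Values.} Draw $L$ blocks of $n$ weighted paths from the initial law. Let $\hat J(\pi)$ be a median of the $L$ block averages of $\hat Y^\pi$.

\smallskip
{\it Residuals.} One sample is generated by choosing $h$ uniformly in $\{1,\dots,H\}$, running $\pi^0$ up to $s_h$, and doing the following twice, independently. Draw a weighted path from $(h,s_h)$. For every action $a$, draw a reward $R(a)$ and a next state $y(a)$ at $(s_h,a)$, and a weighted path from $(h+1,y(a))$. For a policy $\pi$, each of the two repetitions yields
\begin{equation}\label{Shat}
\hat S^\pi:=R(a_h)+\big(\hat Y^\pi\text{ of the path from }y(a_h)\big)-\big(\hat Y^\pi\text{ of the path from }s_h\big),
\end{equation}
and the sample is the product of these two numbers. Let $\hat\rho(\pi)$ be a median of $L$ block averages of $n$ such samples.

\smallskip
The last estimator combines Baird's double sampling \cite{Baird} with the median of means \cite{NY}. The following is proved in the Appendix.

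\begin{prop}\label{prop-data}
For a fixed list $\cD$, with probability at least $1-3|\Pi|e^{-L/8}$ we have $\Pi_C\subset\hat\Pi$ and
\begin{equation}\label{good}
q(\pi)\le p,\qquad|\hat J(\pi)-\bar J(\pi)|\le2\alpha,\qquad|\hat\rho(\pi)-\rho(\pi)|\le2\alpha\qquad\text{for all }\pi\in\hat\Pi .
\end{equation}
\end{prop}

\subsection{The main result}

In each round, Algorithm \ref{alg-main} appends to the list the policy that looks worst explained and the policy that looks best.

\begin{algorithm}[ht]
\caption{(Policy search with fitted ratios)}\label{alg-main}
\begin{algorithmic}[1]
\State {\bf Input:} class $\Pi$, reference policy $\pi^0$, and $C,\e,\delta$.
\State {\bf Initialize:} the parameters \eqref{param} and the empty list $\cD_1$.
\For{$t=1,\dots,T$}
\State Using $\cD_t$ and fresh data, compute $\hat\Pi_t,\hat J_t,\hat\rho_t$ as in \S\ref{sect-data}. If $\hat\Pi_t=\emptyset$, set $\hat\Pi_t\gets\Pi$.
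\State Let $\pi_t'$ maximize $\hat\rho_t$ over $\hat\Pi_t$, and let $\pi_t''$ maximize $\hat J_t$ over $\hat\Pi_t$.
\State Obtain $\cD_{t+1}$ by appending $\pi_t'$ and $\pi_t''$ to $\cD_t$.
\EndFor
\State Run each $\pi_t''$ for $\lceil8\e^{-2}\ln(4T/\delta)\rceil$ episodes. Let $\hat\pi$ have the largest average return.
\State Let $\hat t$ minimize $\hat\rho_t(\pi_t')$ over $t$.
\State {\bf Return:} the policy $\hat\pi$ and the estimates $\hat J_{\hat t}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm-main}
Consider any MDP and any finite class $\Pi$ with $\Pi_C\neq\emptyset$. Algorithm \ref{alg-main} makes
\begin{equation}\label{cost}
O\Big(\frac{A^{19}C^{18}H^{33}}{\e^{18}}\ln\frac{ACH|\Pi|}{\e\delta}\Big)
\end{equation}
calls to the local simulator, and with probability at least $1-\delta$,
\[
J(\hat\pi)\ge\max_{\pi\in\Pi_C}J(\pi)-\e\qquad\text{and}\qquad\max_{\pi\in\Pi_C}|\hat J_{\hat t}(\pi)-J(\pi)|\le\e .
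\]
\end{thm}

\begin{proof}
An index $t$ refers to the list $\cD_t$. Apply Proposition \ref{prop-data} in each round, conditionally on the past. By the choice of $L$, its conclusion holds in all rounds with probability at least $1-\delta/2$. By Hoeffding's inequality, the $T$ final average returns are all within $\e/4$ of their means with probability at least $1-\delta/2$. We work on the intersection of these two events.

\smallskip
{\it Step 1: a round with little progress.} Define the total energy
\[
\cE_t:=\frac1H\sum_{h=1}^H\E^0\Big[\sum_a\pi_h^0(a|s_h)\,\eta_{t,h}(s_h,a)\Big],
\]
where the expectation is over the state path only. By Lemma \ref{lem-ridge}, $0=\cE_1\le\dots\le\cE_{T+1}\le A$. Hence $\cE_{t+1}-\cE_t\le A/T$ for some $t\le T$, which we now fix. Let $\pi$ be either $\pi_t'$ or $\pi_t''$. Lemma \ref{lem-ridge}-(ii) and $\pi^0\ge1/A$ give $\cE_{t+1}-\cE_t\ge\Gamma_t(\pi)/(2A)$, so $\Gamma_t(\pi)\le2A^2/T$. Also $q_t(\pi)\le p$ by \eqref{good}. From \eqref{param} and $\alpha H^2\le1$,
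\[
4AKH^2\Big(\frac{2A^2}T+p\Big)\le\alpha+\frac{KH^2}{12n}\le2\alpha .
\]
Proposition \ref{prop-key}-(ii) and \eqref{good} now yield
\begin{equation}\label{goodround}
\hat\rho_t(\pi_t')\le4\alpha,\qquad|J(\pi_t'')-\hat J_t(\pi_t'')|\le\sqrt{2\alpha}+2\alpha\le0.2\,\e .
\end{equation}

{\it Step 2: evaluation.} Let $u$ be any round with $\hat\rho_u(\pi'_u)\le4\alpha$, and let $\pi\in\Pi_C$. Then $\pi\in\hat\Pi_u$, so $\rho_u(\pi)\le\hat\rho_u(\pi)+2\alpha\le6\alpha$. By Proposition \ref{prop-key}-(i),
\begin{equation}\label{uniform}
|\hat J_u(\pi)-J(\pi)|\le2\alpha+H\sqrt{6C\alpha}\le0.3\,\e .
\end{equation}
By \eqref{goodround} this applies to $u=t$, and therefore also to $u=\hat t$.

\smallskip
{\it Step 3: optimization.} For $\pi\in\Pi_C$, \eqref{goodround} and \eqref{uniform} give
\[
J(\pi_t'')\ge\hat J_t(\pi_t'')-0.2\,\e\ge\hat J_t(\pi)-0.2\,\e\ge J(\pi)-\e/2 .
\]
The final selection loses at most a further $\e/2$.

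\smallskip
{\it Step 4: cost.} Each round draws $O(LAn)$ weighted paths. Each path runs the routine of Proposition \ref{prop-local} at most $H$ times, with $d\le2T$ and $\zeta^{-2}=O(AH^3n)$. The total is $O(A^4H^5T^5n^2L)$, which dominates the final selection. Since $T=O(A^3C^2H^4\e^{-2})$ and $n=O(C^4H^4\e^{-4})$, we obtain \eqref{cost}.
\end{proof}

\subsection{Diffusions and long horizons}

Consider the controlled diffusion
\begin{equation}\label{sde}
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad t\in[0,1],
\end{equation}
in any finite dimension. The action is held constant on each of $H$ intervals of length $1/H$, and the state is observed at their left endpoints. Assume that \eqref{sde} is weakly well posed under each constant action, and that for all $a,a'\in\cA$,
\begin{equation}\label{range}
b(t,x,a)-b(t,x,a')=\sigma(t,x)\,v(t,x,a,a')\quad\text{for some measurable $v$ with }|v|^2\le\kappa .
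\end{equation}
For instance, \eqref{range} holds for a bounded drift and a uniformly elliptic $\sigma\sigma^\top$. The learner knows $\kappa$, but neither $b$ nor $\sigma$.

\begin{cor}\label{cor-diffusion}
Under \eqref{range}, for any finite class $\Pi$, a policy with $J(\hat\pi)\ge\max_\Pi J-\e$ can be found with probability at least $1-\delta$ using $(e^\kappa|\cA|H/\e)^{O(1)}\ln(|\Pi|/\delta)$ calls.
\end{cor}

\begin{proof}
By Girsanov's theorem, on one interval the law under $a$ is obtained from the law under $a'$ through the stochastic exponential of $\int v\cdot dB$, whose second moment is at most $e^{\kappa/H}$. Conditioning on the endpoint gives $1+\chi^2(P_h(\cdot|s,a)\|P_h(\cdot|s,a'))\le e^{\kappa/H}$. The $\chi^2$-divergence is convex in its second argument, so $1+\chi_h^2(s,a)\le e^{\kappa/H}$. Apply Theorem \ref{thm-main} with the uniform reference policy and $C=e^\kappa$.
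\end{proof}

If the system forgets its past, only the effect of the actions within one mixing time matters.

\begin{cor}\label{cor-mixing}
Let $\tau\ge1$ be an integer and suppose that $\ln(1+\chi_h^2)\le\kappa/\tau$ everywhere. Suppose also that, under every $\pi\in\Pi$, the laws of $s_{h+\tau}$ from any two states at step $h$ are within $1/2$ in total variation. Then $(AH/\e)^{O(1)}\e^{-O(\kappa)}\ln(|\Pi|/\delta)$ calls suffice for the conclusion of Corollary \ref{cor-diffusion}.
\end{cor}

\begin{proof}
Let $j:=\lceil\log_2(4/\e)\rceil$. For each $h$ with $\bar r_h>0$, consider the MDP on the steps $\max\{1,h-j\tau\},\dots,h$, started from the reference law, whose only reward is the reward of step $h$ divided by $\bar r_h$. Its initial state costs at most $H$ calls, and all its policies are $e^{\kappa j}$-covered. By the mixing assumption, the value of $\pi$ in it is within $2^{-j}\le\e/4$ of the normalized mean reward of $\pi$ at step $h$ in the original MDP. Apply the evaluation part of Theorem \ref{thm-main} with $(\e/4,\delta/H)$, and add the estimates with weights $\bar r_h$. This gives $J(\pi)$ within $\e/2$ for all $\pi\in\Pi$. Output a maximizer.
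\end{proof}

\section{Lower Bounds}\label{sect-lower}

In this section $\cA=\{-1,1\}$, the reference policy is uniform, $N:=H-1\ge1$, and the only reward is at step $H$, where the action is irrelevant. The class $\Pi=\{-1,1\}^N$ consists of the open-loop policies, so $\ln|\Pi|\le H$. An algorithm is {\it $\e$-successful} on an MDP if, with probability at least $3/4$, it outputs a policy with $J(\hat\pi)\ge\max_\Pi J-\e$. The output may be randomized and history dependent, and need not belong to $\Pi$.

\subsection{The dependence on the strength of the actions}

\begin{thm}\label{thm-lower1}
Let $\beta\in(0,1]$. An algorithm that is $\frac14$-successful on all MDPs with $\chi_h^2\le\beta^2$ makes at least $\frac12e^{\beta^2N/8}-2$ simulator calls in the worst case, even if it may query arbitrary states.
\end{thm}

\begin{proof}
Let the state at step $h$ be $z_{1:h-1}\in\{-1,1\}^{h-1}$, and let action $a$ append a sign $z_h$ with mean $\beta a$. Then $w_h=1+\beta az_h$ and $\chi_h^2=\beta^2$ for $h\le N$. For a hidden $\xi\in\{-1,1\}^N$, the reward is $\one_{\{\xi\cdot z\ge\beta N/2\}}$. Put $\lambda:=e^{-\beta^2N/8}$. We may assume $\lambda\le1/4$, as otherwise the claim is trivial. By Hoeffding's inequality the policy $\xi$ has value at least $1-\lambda$, so success requires $J(\hat\pi)\ge1/2$.

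Let $\xi$ be uniform. By the same inequality, each fixed $z$ is rewarded with probability at most $\lambda$. Run an algorithm with at most $m$ calls on the MDP with zero reward. This run is independent of $\xi$. Using the same randomness, the run on the MDP with parameter $\xi$ differs from it with probability at most $m\lambda$. The output of the zero-reward run has expected value at most $\lambda$ in the MDP with parameter $\xi$, so it has value at least $1/2$ with probability at most $2\lambda$. Hence $(m+2)\lambda\ge3/4$.
\end{proof}

By Theorems \ref{thm-main} and \ref{thm-lower1}, the MDPs with $\chi_h^2\le\beta^2$ are agnostically learnable with $\mathrm{poly}(H,1/\e,\ln|\Pi|)$ calls if and only if $\beta^2=O(H^{-1}\ln H)$.

\subsection{Resets are necessary}

An {\it episodic} algorithm chooses its actions adaptively, but can only run whole episodes from the initial law. We hide the state by a random labeling, a device also used in \cite{SDMMS,KLS}.

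\begin{thm}\label{thm-lower2}
Let $k\ge1$, let $\ell>3072$ be odd, and put $N=k\ell$ and $\e_k:=\frac18(6k)^{-k/2}$. There is a family of finite MDPs with $\chi_h^2\le1/N$, and thus $\Pi_e=\Pi$, such that every episodic algorithm that is $\e_k$-successful on the whole family uses at least $N^k$ episodes in the worst case.
\end{thm}

\begin{proof}
Put $\beta:=N^{-1/2}$ and $M:=80H^{2k+1}$. An MDP of the family is specified by $\xi\in\{-1,1\}^N$ and by bijections $\psi_h$ from $\{-1,1\}^{h-1}\times\{1,\dots,M\}$ onto fixed sets of labels. The state at step $h$ is $\psi_h(z_{1:h-1},i_h)$, where $i_h$ is a fresh uniform index. Action $a$ appends a sign $z_h$ with mean $\beta a\xi_h$, so $\chi_h^2=\beta^2$ for $h\le N$. Split $z$ into $k$ consecutive blocks of length $\ell$, and let $f(z)$ be the product of their $k$ majority signs. The reward is Bernoulli with mean $\frac12+\frac14f(z)$. An action sequence $a$ thus has value $\frac12+\frac14F_\xi(a)$, where $F_\xi(a)$ is the mean of $f(z)$ under $a$.

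\smallskip
{\it Step 1: the policy $\xi$ is good.} Let $\mu(x)$ be the mean of the majority of $\ell$ independent signs of mean $x$. Then $\mu(0)=0$, and $\mu'(x)$ is $\ell$ times the probability of a tie among $\ell-1$ of the signs. For $x^2\le1/\ell$,
\[
\mu'(x)=\ell\binom{\ell-1}{(\ell-1)/2}2^{-(\ell-1)}(1-x^2)^{(\ell-1)/2}\ge\frac{\ell}{\sqrt{2\ell}}\,e^{-1/2}.
\]
Hence $\mu(\beta)\ge(6k)^{-1/2}$ and $J(\xi)=\frac12+\frac14\mu(\beta)^k\ge\frac12+2\e_k$.

\smallskip
{\it Step 2: a fixed action sequence carries little signal.} Expand $f(z)=\sum_S\hat f(S)\prod_{h\in S}z_h$. Since $f$ is odd in each block, $\hat f(S)=0$ for $|S|<k$. For $\xi$ uniform and any fixed $a$, Parseval's identity gives
\begin{equation}\label{parseval}
\E_\xi F_\xi(a)^2=\sum_S\hat f(S)^2\beta^{2|S|}\le N^{-k}.
\end{equation}

{\it Step 3: reduction to a test.} Suppose that an $\e_k$-successful algorithm uses fewer than $N^k$ episodes. Run its output for $8\e_k^{-2}=512(6k)^k\le N^k$ further episodes, and accept if their average reward is at least $\frac12+\frac12\e_k$. This test uses at most $m:=2N^k$ episodes. By Step 1 and Chebyshev's inequality, it accepts with probability at least $\frac34-\frac18=\frac58$ on every MDP of the family.

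Let $Q_\xi$ be the law of the observations, actions and decision of the test when each label is replaced by an independent uniform one. Take the $\psi_h$ to be independent uniform bijections, and reveal their values only when needed. In episode $j$, the index $i_h$ repeats an earlier one at step $h$ with probability at most $(j-1)/M$. If it does not, the label is uniform among the unused labels, which is within $(j-1)/M$ of uniform in total variation. The true experiment, averaged over $\psi$, is therefore within $Hm^2/M\le1/20$ of $Q_\xi$.

Under $Q_\xi$ the labels say nothing about $z$. Given the past and the actions $a$ of an episode, its reward is thus Bernoulli with mean $\frac12+\frac14F_\xi(a)$. Let $Q_0$ be the same experiment with fair coins as rewards. By Chebyshev's inequality the test accepts under $Q_0$ with probability at most $1/8$. For $|F|\le1$,
\[
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\tfrac F4)\big)=-\tfrac12\ln(1-\tfrac14F^2)\le\tfrac16F^2 .
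\]
Since $Q_0$ does not depend on $\xi$, the chain rule and \eqref{parseval} give $\E_\xi\mathrm{KL}(Q_0\|Q_\xi)\le mN^{-k}/6=1/3$. By Pinsker's and Jensen's inequalities, the average acceptance probability on the family is at most $\frac18+\frac1{\sqrt6}+\frac1{20}<\frac58$. This is a contradiction.
\end{proof}

\begin{rem}
For small $\e$, the largest $k$ with $\e_k\ge\e$ is $(2+o(1))\ln(1/\e)/\ln\ln(1/\e)$. The exponent of $H$ for episodic algorithms is therefore unbounded as $\e\to0$, whereas in \eqref{cost} it is an absolute constant. Resets to fresh draws from the reference marginals do not help, since an episodic algorithm can produce those by following $\pi^0$. \qed
\end{rem}

\section{Conclusions}\label{sect-conclusion}

With a local simulator, the exponential factor in agnostic policy search can be replaced by a polynomial in the cumulative effect of the actions on the state. This requires no structure on the state space or on the policy class, and it covers drift-controlled diffusions in any dimension. Some power of the coefficient $C$ is unavoidable, and so are the resets.

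Three questions remain. First, the exponents in \eqref{cost} are large and have not been optimized. We do not know whether the rate $\e^{-2}$ is attainable with polynomial dependence on the other parameters. Second, the pathwise condition \eqref{cover} is stronger than the moment bound \eqref{truemoment}. We use it to control the fitted ratios, and we do not know whether \eqref{truemoment} alone suffices. Third, Algorithm \ref{alg-main} enumerates $\Pi$. It would be useful to have a version that accesses $\Pi$ only through a classification oracle.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop-local}}

\begin{proof}
For $d=0$ there is nothing to estimate. Otherwise put $m:=\lceil9Ad^3\zeta^{-2}\rceil$. Let $X_j(y)$ and $X'_j(y)$ denote the returns of independent rollouts of $\pi^j$ from state $y$ at step $h+1$. They lie in $[0,1]$ and have mean $V_{h+1}^{\pi^j}(y)$. With independent $y_a\sim P_h(\cdot|s,a)$ and $y,y'\sim P_h^0(\cdot|s)$, the variables
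\[
X_j(y_a)-X_j(y),\qquad X_j(s')-X_j(y),\qquad\tfrac12\big(X_i(y)-X_i(y')\big)\big(X_j'(y)-X_j'(y')\big)
\]
are bounded by $1$ in absolute value and have means $c_j(a)$, $\phi_j(s')$ and $G_{ij}$, respectively. One copy of all of them costs $O(AdH)$ calls. Average $m$ independent copies to get $\hat c(a)$, $\hat\phi$ and $\tilde G$; this has the stated cost.

Let $\hat G$ be the projection of $\tilde G$, in Frobenius norm, onto the symmetric positive semidefinite matrices. This convex set contains $G$, so
\[
\E\|\hat G-G\|_F^2\le d^2/m,\qquad\E|\hat c-c|^2\le d/m,\qquad\E|\hat\phi-\phi(s')|^2\le d/m,
\]
where we omit $a$. Define
\[
\hat\theta:=(I+\hat G)^{-1}\hat c,\qquad W:=1+\hat\theta\cdot\hat\phi,\qquad\hat\eta:=\hat\theta\cdot\hat c\ge0 .
\]
We have $\hat\theta-\theta=(I+\hat G)^{-1}[\hat c-c-(\hat G-G)\theta]$. The inverse has operator norm at most $1$, and $|\theta|^2\le A$ by Lemma \ref{lem-ridge}. Hence $(\E|\hat\theta-\theta|^2)^{1/2}\le2d\sqrt{A/m}$. Finally,
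\[
W-\bar w=(\hat\theta-\theta)\cdot\hat\phi+\theta\cdot(\hat\phi-\phi(s')),\qquad
\hat\eta-\eta=(\hat\theta-\theta)\cdot\hat c+\theta\cdot(\hat c-c).
\]
Since $|\hat\phi|,|\hat c|\le\sqrt d$, both errors have $L^2$-norm at most $3\sqrt{Ad^3/m}\le\zeta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-data}}

\begin{proof}
If $L$ independent events each have probability at most $1/4$, then by Hoeffding's inequality at least half of them occur with probability at most $e^{-L/8}$. We use this fact at most three times for each fixed $\pi\in\Pi$.

\smallskip
{\it Step 1: screening.} By Chebyshev's inequality, along one weighted path we have $|\hat\eta_h(a_h)-\eta_h|\le1/(2H)$ for all $h$, except with probability $4H^3\zeta^2=p/20$. In that case the ratio of $\prod_h(1+\hat\eta_h(a_h))$ to $\Lambda_H$ lies in $[e^{-1/2},e^{1/2}]\subset[\frac12,2]$.

If $\pi\in\Pi_C$, a path therefore flags $\pi$ with probability at most $p/20$, and a block does so with probability at most $1/5$. If $q(\pi)>p$, a path flags $\pi$ with probability at least $19p/20$, and a block fails to do so with probability at most $e^{-19/5}<1/4$. So a policy of $\Pi_C$ is dropped, or a policy with $q(\pi)>p$ is kept, with probability at most $e^{-L/8}$. From now on assume $q(\pi)\le p$.

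\smallskip
{\it Step 2: one weighted path.} Prefix each weighted path by the history that led to its starting state, so that $\Lambda_l$ and $\omega_l$ are defined along it. Write $R_l:=R_l(a_l)$ and $W_l:=W_l(a_l)$. For the analysis only, define $Y_{H+1}=\tilde Y_{H+1}:=0$ and
\[
Y_l:=R_l+\omega_lY_{l+1},\qquad\tilde Y_l:=R_l+\one_{\{\Lambda_l\le K\}}W_l\tilde Y_{l+1}.
\]
The conditional mean of $Y_l$ given $s_{1:l}$ is $U_l$. For a path starting at step $h$, we have $\tilde Y_h=\hat Y^\pi$ on $\{\Lambda_H\le K\}$. Let $\|\cdot\|_l$ be the conditional $L^2$-norm given $s_{1:l}$. By \eqref{moment},
\begin{equation}\label{Ymoment}
\|Y_l\|_l\le\sqrt{K_l}\sum_{k\ge l}\bar r_k\le\sqrt{K_l}.
\end{equation}

We claim that $\|\tilde Y_l-Y_l\|_l\le x_l\sqrt{K_l}$ for every history, where $x_l:=(1+\zeta)^{H+1-l}-1$. This is clear for $l=H+1$. For $l\le H$,
\[
\tilde Y_l-Y_l=\one_{\{\Lambda_l\le K\}}\big[W_l(\tilde Y_{l+1}-Y_{l+1})+(W_l-\bar w_l)Y_{l+1}\big].
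\]
Given $s_{1:l+1}$, the weight $W_l$ is independent of $(Y_{l+1},\tilde Y_{l+1})$. Also $\|W_l\|_l\le\sqrt{1+\eta_l}+\zeta$, and $K_{l+1}$ depends only on $s_{1:l}$. The claim for $l+1$, \eqref{Ymoment} and \eqref{budget} give
\[
\|\tilde Y_l-Y_l\|_l\le\one_{\{\Lambda_l\le K\}}\sqrt{K_{l+1}}\big[(\sqrt{1+\eta_l}+\zeta)x_{l+1}+\zeta\big]\le\sqrt{K_l}\big[(1+\zeta)x_{l+1}+\zeta\big],
\]
which is the claim for $l$. Since $H\zeta\le1$, we conclude that
\begin{equation}\label{Yerror}
\|\tilde Y_l-Y_l\|_l\le2H\zeta\sqrt K .
\end{equation}

{\it Step 3: one sample.} Let $\hat Z$ be a residual sample. Define $S$ and $Z$ by using $Y$ in place of $\hat Y^\pi$ in \eqref{Shat} and in the product, and define $\tilde S$ and $\tilde Z$ by using $\tilde Y$. Given $h$ and $s_{1:h}$, the variable $S$ has mean $g_h$. By \eqref{Ymoment} and \eqref{Yerror}, which hold for every history, $\|S\|_h\le2\sqrt K$ and $\|\tilde S-S\|_h\le4H\zeta\sqrt K$. The two repetitions are conditionally independent. Moreover, each of the four prefixed paths read by $\pi$ has a law with density at most $A$ with respect to $\P^0$. Therefore $\E Z=\rho(\pi)$ and
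\begin{equation}\label{three}
\E Z^2\le16K^2,\qquad\E|\tilde Z-Z|\le32H\zeta K,\qquad\P(\hat Z\ne\tilde Z)\le4Ap .
\end{equation}
For a value sample, take $Z:=Y_1$, $\tilde Z:=\tilde Y_1$ and $\hat Z:=\hat Y^\pi$. Then $\E Z=\bar J(\pi)$, and \eqref{three} holds again.

\smallskip
{\it Step 4: one block.} In a block of $n$ samples of either kind, consider three events.
\begin{itemize}
\item The average of $Z$ differs from $\E Z$ by more than $\alpha$. By Chebyshev's inequality this has probability at most $16K^2/(n\alpha^2)\le1/12$.
\item The average of $|\tilde Z-Z|$ exceeds $\alpha$. By \eqref{param}, $\zeta\le\alpha/(384HK)$, so by Markov's inequality this has probability at most $1/12$.
\item Some sample has $\hat Z\neq\tilde Z$. This has probability at most $4Anp=1/12$.
\end{itemize}
Thus the block average of $\hat Z$ is within $2\alpha$ of $\E Z$ with probability at least $3/4$. Each of the two medians is then within $2\alpha$ of its target, except with probability $e^{-L/8}$. Together with Step 1, a union bound over $\Pi$ completes the proof.
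\end{proof}

\end{document}
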